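# Understanding Exact Recourse Relaxations via Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can deny an outcome to everyone in a region of the feature space, whatever actions they take. Lawless, Weng, Ustun and Udell (2025) certify such regions using a theorem that reduces a mixed-integer recourse problem to its linear relaxation. Their argument goes through total unimodularity. We give a short proof that uses no polyhedral theory. Each feature becomes three marks on the real line, and all marks are rounded down after one common random shift. With the marks suitably placed, every outcome satisfies the actionability constraints, and the classifier score is unchanged on average.

## 1 Introduction

Models used in lending and hiring can reject a person in a way that no feasible action will reverse (Ustun et al., 2019; Kothari et al., 2024). Lawless et al. (2025) detect this for whole regions of the feature space by searching for Farkas certificates. These certificates concern continuous variables, while many features are discrete. Their main result, Theorem 3.2, closes the gap: under three structural assumptions, integrality can be dropped without affecting feasibility.

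This paper proves that result by rounding a fractional solution directly. We make two contributions:

1. We prove the theorem from two facts about the floor function: it preserves integer bounds on differences, and it is unbiased after a uniform shift. The entire argument is in Appendix A.
2. We obtain an explicit procedure that turns any solution of the relaxation on $d$ features into an integer solution in $O(d\log d)$ operations.

**Related Work.** The only earlier proof we know is in Appendix C of Lawless et al. (2025). It colors every column submatrix in four steps and checks each constraint class against the coloring. It then invokes the Ghouila-Houri criterion, the integrality of totally unimodular systems, and Minkowski's representation theorem. We need none of these three results, although we keep the idea of treating the $K$-hot constraints first and then walking along the linkages.

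Our tools are classical. Laying intervals end to end and shifting them at random is systematic sampling (Madow, 1949; see also Grimmett, 2004). Rounding all potentials at a common threshold is standard for difference constraints (see Murota, 2003). Bertsimas, Teo and Vohra (1999) use dependent rounding to prove integrality of several classical polyhedra. What we add is the placement of marks that makes these tools apply to recourse, including a median rule that handles several linkages between two features at once.

## 2 Problem Statement

An individual is a vector $\mathbf x\in\mathbb R^d$, and an action $\mathbf a\in\mathbb R^d$ moves it to $\mathbf x+\mathbf a$. A *term* $v_j$ of feature $j$ has one of three *types*: $x_j$, $a_j$ or $x_j+a_j$. A feature may appear with different types in different constraints.

**Linear Recourse Constraints.** There are three classes. Below, $L,U,K\in\mathbb Z$ and $\sigma_j\in\{-1,1\}$.

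| Class | Formulation |
|---|---|
| Integer bound | $v_j\ge L$ or $v_j\le U$ |
| $K$-hot | $\sum_{j\in J}\sigma_jv_j\le K$ |
| Directional linkage | $v_j\le v_k$, with $j\ne k$ |

We allow a $K$-hot constraint to carry an integer lower bound as well, so an equality counts as one constraint.

In Table 2 of Lawless et al., the type records whether a constraint restricts the region, the action, or the resulting feature vector. Two features may be joined by any number of such single-type linkages, in either direction. We also admit constraints that *mix* types, such as $a_j\le x_k$. A $K$-hot constraint may mix types freely. A mixed linkage must be the only linkage between its two features, apart from its own reverse. Without this convention the theorem would be false (Appendix B.1).

**Recourse over a Region.** Let $P\subseteq\mathbb R^{2d}$ be the set of pairs $(\mathbf x,\mathbf a)$ satisfying a finite system of linear recourse constraints. The system describes the feature space, the region, the action set, and the audited box. As in Lawless et al., the box has integer endpoints, so it contributes only integer bounds.

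**Definition 2.1.** Given $\mathbf w\in\mathbb R^d$ and $b\in\mathbb R$, the *Region Recourse Existence Problem* (REP) asks for $(\mathbf x,\mathbf a)\in P$ such that
$$\mathbf w^\top(\mathbf x+\mathbf a)\ge b$$
and $x_j,a_j\in\mathbb Z$ for every feature $j$ declared discrete. Its *linear relaxation* omits the integrality requirement.

## 3 Handling Discrete Variables via Rounding

The *implication graph* is the undirected graph on the features in which $j$ and $k$ are adjacent when some linkage joins them.

**Key Result.** We use the assumptions in the formal versions given in Appendix C of Lawless et al.:

- **A.1** The index sets $J$ of the $K$-hot constraints are pairwise disjoint.
- **A.2** Each component of the implication graph has at most one feature in the union of these sets.
- **A.3** The implication graph is a forest.

**Theorem 3.1** (Lawless et al., 2025, Theorem 3.2). *If a system of linear recourse constraints satisfies A.1–A.3, then the REP has a solution exactly when its linear relaxation does.*

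Appendix A gives the proof. The idea is to view feature $j$ as a sliding ruler with marks at $0$, $x_j$ and $x_j+a_j$. Each of its terms is then a signed distance between two marks. Assumption A.1 lets us lay the terms of every $K$-hot constraint end to end. Assumptions A.2 and A.3 let us align each remaining ruler with its parent in a tree. Once the rulers are in place, one rounding of the line respects every constraint.

## 4 Demonstration

**Setup.** Take three features with all $x_j$ and $x_j+a_j$ in $[0,1]$. Impose the $K$-hot constraint $(x_1+a_1)+(x_2+a_2)=1$ and the linkages
$$x_2\le x_3,\qquad x_2+a_2\le x_3+a_3,\qquad a_3\le a_2.$$
The point $\mathbf x=(0.2,0.1,0.5)$, $\mathbf a=(0.2,0.5,0.3)$ lies in $P$.

Place the first two rulers end to end, with marks $(0,0.2,0.4)$ and $(0.4,0.5,1)$. Place the third at $(0.2,0.7,1)$. Its gaps from the second are then $(-0.2,0.2,0)$, which have median zero.

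**Results.** Replacing each mark $m$ by $\lfloor m+t\rfloor$ and reading off the distances gives five outcomes.

| Shift $t$ | $\hat{\mathbf x}$ | $\hat{\mathbf a}$ |
|---|---|---|
| $[0,0.3)$ | $(0,0,0)$ | $(0,1,1)$ |
| $[0.3,0.5)$ | $(0,0,1)$ | $(0,1,0)$ |
| $[0.5,0.6)$ | $(0,1,1)$ | $(0,0,0)$ |
| $[0.6,0.8)$ | $(0,0,1)$ | $(1,0,0)$ |
| $[0.8,1)$ | $(1,0,0)$ | $(0,0,0)$ |

All five lie in $P$, and their average weighted by interval length is $(\mathbf x,\mathbf a)$. For any linear classifier, one of them therefore scores at least as well as the fractional point.

## 5 Concluding Remarks

The relaxation of the REP is exact because, once the marks are placed, every constraint defining $P$ follows from integer bounds on differences of marks. Two limitations concern systems beyond the theorem:

- Cycles in the implication graph can make the relaxation inexact, even when they are not directed cycles (Appendix B.1).
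- Imposing the same one-hot encoding on both $\mathbf x$ and $\mathbf x+\mathbf a$ repeats an index set, which A.1 excludes. The conclusion still holds in this common case, but it takes an additional step (Appendix B.2).

## Appendix A: Proof of Theorem 3.1

**Lemma A.1.** *Under A.1–A.3, every $(\mathbf x,\mathbf a)\in P$ is the mean of a random integer point $(\hat{\mathbf x},\hat{\mathbf a})\in P$.*

*Proof.* Give feature $j$ three *marks*
$$m_j^0=s_j,\qquad m_j^1=s_j+x_j,\qquad m_j^2=s_j+x_j+a_j,$$
where the deterministic *offset* $s_j\in\mathbb R$ is chosen below. Each signed term $\pm v_j$ has the form $m_j^q-m_j^p$ with $p\neq q$. Call $m_j^q$ its *head* and $m_j^p$ its *tail*.

Draw a single $t$ uniformly from $[0,1)$, round every mark $m$ to $\hat m=\lfloor m+t\rfloor$, and put
$$\hat x_j=\hat m_j^1-\hat m_j^0,\qquad \hat a_j=\hat m_j^2-\hat m_j^1.$$
After rounding, each signed term is still its head minus its tail. The mark $\hat m$ equals $\lfloor m\rfloor+1$ with probability $m-\lfloor m\rfloor$, and equals $\lfloor m\rfloor$ otherwise. Hence $\mathbb E\,\hat m=m$, and $(\hat{\mathbf x},\hat{\mathbf a})$ has mean $(\mathbf x,\mathbf a)$.

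The floor is monotone and commutes with adding integers. So for any marks $m,n$ and any integer $K$,
$$m-n\le K\quad\Longrightarrow\quad \hat m-\hat n\le K,\tag{1}$$
and likewise for $\ge$. It remains to choose offsets for which every constraint follows from (1).

**Integer bounds.** These are preserved by (1) for any offsets.

**$K$-hot constraints.** List the signed terms of the constraint, and choose their offsets so that each tail coincides with the preceding head. By A.1, no offset is chosen twice. Both before and after rounding, the sum telescopes to the last head minus the first tail, so (1) applies.

**Linkages.** By A.2 and A.3, each component of the implication graph is a tree in which at most one feature already has an offset. Root the tree at that feature. If there is none, pick any root and give it offset $0$. Working away from the root, choose the offset of each child $k$ of $j$ so that the three gaps
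$$g^p=m_k^p-m_j^p\qquad(p=0,1,2)$$
have median zero. This is possible because changing $s_k$ shifts all three equally.

A single-type linkage between $j$ and $k$, in either direction, rearranges to $g^p\le g^q$ for some $p\ne q$. At most one gap is positive and at most one is negative, so in fact
$$g^p\le 0\le g^q.$$
By (1) with $K=0$, the rounded gaps satisfy the same two inequalities, and the linkage is preserved.

If the edge carries a mixed linkage, choose $s_k$ instead so that the tails of its two terms coincide. The linkage, and its reverse if present, then compares the two heads, and (1) again applies. ∎

*Proof of Theorem 3.1.* Any solution of the REP solves the relaxation. Conversely, apply Lemma A.1 to a solution $(\mathbf x,\mathbf a)$ of the relaxation. Then
$$\mathbb E\big[\mathbf w^\top(\hat{\mathbf x}+\hat{\mathbf a})\big]=\mathbf w^\top(\mathbf x+\mathbf a)\ge b,$$
so some outcome has score at least $b$. That outcome is an integer point of $P$, and hence solves the REP. ∎

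**On Computation.** Given the forest and the $K$-hot constraints, the offsets take $O(d)$ operations. As $t$ runs through $[0,1)$, each of the $3d$ rounded marks jumps at most once, changing the score by $0$ or $\pm w_j$. Sorting the jumps and scanning them, with ties processed together, finds the best outcome in $O(d\log d)$ operations.

## Appendix B: Beyond the Assumptions

Nothing in this appendix is needed for Theorem 3.1.

### B.1 Two Inexact Relaxations

In both examples, all features are discrete, every term is bounded in $[0,1]$, and the classifier requires $x_2+a_2\ge\frac12$.

**A mixed linkage that shares its edge.** Impose $x_2=0$, $a_2\le x_1$ and $a_2\le a_1$. The implication graph is a single edge, and $x_1=a_1=a_2=\frac12$ solves the relaxation.

**An undirected cycle.** Impose $a_2=x_3=0$, $x_2\le x_1$, $a_3\le a_1$ and $x_2+a_2\le x_3+a_3$. The linkages form a triangle with no directed cycle, and $x_1=a_1=x_2=a_3=\frac12$ solves the relaxation.

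In each case an integer solution would need $x_1=a_1=1$, contradicting $x_1+a_1\le1$.

### B.2 Repeated Encodings

**Proposition B.1.** *Lemma A.1 and Theorem 3.1 remain true if any of the disjoint sets $J$ carries, in place of one $K$-hot constraint, integer bounds on any or all of the sums*
$$\sum_{j\in J}\sigma_jx_j,\qquad\sum_{j\in J}\sigma_ja_j,\qquad\sum_{j\in J}\sigma_j(x_j+a_j),$$
*with the same signs in all three.*

*Proof.* By A.1 and A.2, a set $J$ and the trees rooted in it share no constraint with the other features. It therefore suffices to treat one such set and its trees.

We first round the features in $J$ by unbiased controlled rounding (Cox, 1987; see also Doerr et al., 2006), whose argument we recall. Form the matrix with columns $\sigma_j(x_j,\,a_j,\,-x_j-a_j)^\top$ for $j\in J$, and append a column that makes the row sums zero. All column sums are zero too, so no row or column has exactly one fractional entry. The fractional entries, if there are any, therefore contain a cycle that alternates between rows and columns.

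Add $\varepsilon$ and $-\varepsilon$ alternately along this cycle. Take $\varepsilon$ to be the first positive or the first negative value at which an entry of the cycle becomes an integer, with probabilities chosen so that $\mathbb E\varepsilon=0$. Repeating this rounds every entry to its floor or ceiling, while preserving the mean and all row and column sums. We obtain random integer pairs $(\tilde x_j,\tilde a_j)$ for $j\in J$. The appended column shows that they obey the bounds on the three sums.

Next, apply Lemma A.1 separately to the bounds and linkages of the tree rooted at each $j\in J$. Both $(\hat x_j,\hat a_j)$ and $(\tilde x_j,\tilde a_j)$ have mean $(x_j,a_j)$. Both round each of the three terms to its floor or ceiling, the former by (1). The integer pairs with this property form at most three corners of a unit square, so they are affinely independent. The two random pairs therefore have the same distribution.

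Now sample the pairs $(\tilde x_j,\tilde a_j)$, and then sample each tree conditionally on its root taking that value. Each tree keeps its distribution, so the mean is preserved, and all constraints hold. This proves the lemma in the extended setting, and the theorem follows as before. ∎
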